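# The Capacity of a Weakly Nonlinear Fiber Link: second-order theory at every signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of dispersive fiber spans whose input, amplifier noise and receiver share one frequency band, on periodic time frames. We determine its capacity to second order in the nonlinear phase $\varepsilon$, with a matching converse and an error $O(\varepsilon^3)$ that is uniform in the signal-to-noise ratio. If the Kerr law saturates at an arbitrarily high fixed level, the error is also uniform in the frame length. For the exactly cubic law the result holds for frames of up to $c/\varepsilon$ samples, or $e^{c/\varepsilon}$ samples under a peak limit. The formula corrects that of Narimanov and Mitra, and the order of its error is optimal. For a suitable link with unequal spans and amplifiers, it shows that the nonlinearity raises the capacity.

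## I. Introduction

A linear channel with bandwidth $W$, signal power $P_0$ and white Gaussian noise of power $P_N$ carries at most
$$W\log(1+P_0/P_N)\tag{1}$$
nats per second [1]. The refractive index of a fiber depends on the intensity, and the first question about this nonlinearity is how it changes (1) when it is weak.

Narimanov and Mitra [2] proposed an answer for $P_0\gg P_N$. They subtract from (1) two terms quadratic in the Kerr coefficient $\gamma$, and state a remainder $O(\gamma^4)$. Later work used path integrals and wideband distributed noise. Terekhov, Reznichenko and Turitsyn [3] treated Gaussian inputs, and conjectured that the corrections which grow with the signal-to-noise ratio (SNR) cancel. Reznichenko, Chernykh, Sedov and Terekhov [4] optimized the input of a finite pulse train. Panarin, Reznichenko and Terekhov [5] found the term of order $1/\mathrm{SNR}$ for a single sample without dispersion.

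These are formal expansions at large SNR. They do not bound the remainder, and they do not control inputs with rare high peaks, for which the field cannot be expanded. Among the proved results for discretized dispersive models, the upper bound (1) of [6] does not depend on $\gamma$, and the lower bound of [7] concerns high power.

Here we prove a second-order formula that holds at every SNR. Theorem 1 covers a saturating Kerr law and all frame lengths, so it determines the capacity per unit time to this order. Theorem 2 covers the cubic law with restrictions on the frame length. At large SNR the coefficient differs from that of [2], and in general the remainder is of order $\gamma^3$.

The use of Talagrand's inequality and of the Wasserstein continuity of entropy in a converse follows Polyanskiy and Wu [8]. The conservation of power and of phase-space volume was exploited in [6].

## II. The Fiber Link as an Information Channel

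We use frames of duration $T$ with periodic boundary conditions, where $n=WT$ is an integer. Time is measured in units of $1/W$ and power in units of $P_0+P_N$. The signal and noise powers become
$$P=\frac{P_0}{P_0+P_N},\qquad \rho=1-P,$$
and (1) equals $W\log(1/\rho)$.

Fields are functions on $\mathbb R/n\mathbb Z$, with the real inner product $\langle u,v\rangle=\operatorname{Re}\int u\bar v\,dt/n$ and the norm $\|u\|$. For a random field put $\|u\|_q=(\mathbb E\int|u|^q\,dt/n)^{1/q}$. The *band* is the set of frequencies $\nu\in n^{-1}\mathbb Z\cap(-\frac12,\frac12]$. Let $\mathcal E$ be the span of the corresponding waves $e^{2\pi i\nu t}$, let $\Pi$ be the projection onto $\mathcal E$, and let $\Pi^\perp=1-\Pi$. The input $X$ and the output $Y$ lie in $\mathcal E$, and the capacity is
$$C_T=\frac Wn\sup\{I(X;Y):\ \|X\|_2^2\le P\}.$$

Let $\mu$ be the Gaussian law on $\mathcal E$ with density proportional to $e^{-n\|y\|^2}$. It has unit power, and we denote its entropy by $nh_0$. The letter $G$ stands for a sample of $\mu$ that is independent of everything else. With $\mathcal D(Y)=\mathrm{KL}(Y\|\mu)/n$,
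$$h(Y)/n=h_0+\|Y\|_2^2-1-\mathcal D(Y).\tag{2}$$

We use Talagrand's inequality [9] in the following form. Suppose that a law on $\mathcal E^k$ has relative entropy $n\delta$ with respect to a Gaussian law whose covariance is at most that of $\mu^{\otimes k}$. Then the two laws can be coupled with mean square distance at most $\delta$.

**Lemma 1.** *Let $Y_\tau=A+\tau A'+\sqrt\lambda\,G$, where $A,A'\in\mathcal E$ have finite moments of all orders. Let $p_\tau$ be its density, and put*
$$\varrho_\tau=Y_\tau+\frac{\nabla\log p_\tau(Y_\tau)}{2n}=Y_\tau-\lambda^{-1/2}\,\mathbb E[G\mid Y_\tau].$$
*Then*
$$\frac{d}{d\tau}\mathcal D(Y_\tau)=2\,\mathbb E\langle\varrho_\tau,A'\rangle,\qquad \frac{|h(Y_1)-h(Y_0)|}{n}\le\frac{2\|A'\|_2}{\sqrt\lambda}.$$

*Proof.* The density is smooth and positive, its logarithm grows at most quadratically, and $\partial_\tau p_\tau=-\operatorname{div}(p_\tau\,\mathbb E[A'\mid Y_\tau=\cdot\,])$. Integration by parts gives
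$$\frac{dh(Y_\tau)}{d\tau}=-\mathbb E\langle\nabla\log p_\tau(Y_\tau),A'\rangle=\frac{2n}{\sqrt\lambda}\,\mathbb E\langle\mathbb E[G\mid Y_\tau],A'\rangle .$$
Now use (2) and the Cauchy–Schwarz inequality. ∎

## III. The Model

The link has $N$ spans of length $d$. In the co-moving frame the envelope obeys
$$\partial_zA+\tfrac i2\beta_2\partial_t^2A+\tfrac\alpha2A=\tfrac id\,\varphi(\gamma d|A|^2)A .$$
The *cubic law* is $\varphi(x)=x$. A *saturating law* is a smooth real function $\varphi$ that equals $x$ on some interval $[0,x_0]$, and for which $u\mapsto\varphi(|u|^2)u$ has bounded first and second derivatives. The level $x_0>0$ is arbitrary.

The $k$th amplifier restores the power and adds noise $Z_k$ distributed as $\sqrt{\rho\lambda_k}\,G$, where $\lambda_k>0$ and $\sum\lambda_k=1$. The noises are independent of each other and of $X$, and $Z=\sum Z_k$. The receiver discards the light outside the band. The small parameter is
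$$\varepsilon=\gamma d\,(P_0+P_N).$$

Measure $z$ in units of $d$ and factor out the loss and the dispersion. The channel becomes
$$w'=U_z^{-1}F_z(U_zw),\qquad w(0)=X,\qquad w(k)=w(k-)+Z_k,\qquad Y=\Pi w(N).\tag{3}$$
Here $F_z(u)=i\varphi(\varepsilon a(z)|u|^2)u$, and $U_z$ multiplies the wave of frequency $\nu$ by $e^{ib(z)\nu^2}$. The link of [2] has $\lambda_k=1/N$, $a(z)=e^{-\alpha d(z-\lfloor z\rfloor)}$ and $b(z)=2\pi^2\beta_2W^2d\,z$. We allow any piecewise smooth $a$ with values in $[0,1]$ and any piecewise linear $b$, possibly with jumps. This includes dispersion management.

A saturating law generates a global smooth flow on $H^1$. For the cubic law the solution is explicit where $b$ is constant. Elsewhere it is the unique global $L^2$ solution that is locally in $L^4_{z,t}$ [10]; the bounded factor $a$ does not affect that construction. In both cases propagation conserves $\|w\|$, so $\|w(N)\|_2^2=\|X\|_2^2+\rho$. Hence (2) gives the exact relation
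$$\log\frac1\rho-\frac{I(X;Y)}n=(P-\|X\|_2^2)+\mathcal D(Y)+\|\Pi^\perp w(N)\|_2^2+\Delta h,\tag{4}$$
where $\Delta h=h(Y|X)/n-h_0-\log\rho$.

The law is saturating unless we say otherwise. **Constants in $\lesssim$ and $O(\cdot)$ depend only on $N,\lambda_k,a,b,\varphi$ and on Lebesgue exponents, never on $n,\rho,\varepsilon$ or the input.** We assume that $\varepsilon$ is smaller than such a constant.

## IV. The Perturbative Framework

We need norms in which both products and dispersion are controlled uniformly in $n$. We use a random version of the modulation space norms (see [11]). Take a smooth even $\psi$ supported in $(-1,1)$ with $\sum_{m\in\mathbb Z}\psi(\nu-m)=1$. Let $\psi_m$ be the Fourier multiplier $\psi(\nu-m)$, and put
$$[u]_q=\sum_m\|\psi_mu\|_q,\qquad1\le q\le\infty .$$
A random field is *regular* if $[u]_q\lesssim1$ for every finite $q$. We write $\mathrm{reg}$ for such a field, and $O_2(s)$ for a field with $\|\cdot\|_2\lesssim s$. For fields that depend on $z$, these bounds are uniform in $z$.

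**Lemma 2.**

*(a) We have $\|u\|_q\le[u]_q$, and $[u]_q\lesssim\|u\|_q$ for $u\in\mathcal E$. In particular $G$ is regular.*

*(b) If $1/q=1/q_1+1/q_2$, then $[uv]_q\lesssim[u]_{q_1}[v]_{q_2}$. Conjugation, conditional expectation and $U_z^{\pm1}$ are bounded in $[\cdot]_q$. So is $\Pi$ when $1<q<\infty$.*

*(c) Let $p(x)$ be a polynomial built from $x$ and regular fields by a bounded number of sums, products, conjugations, operators $\Pi$ and $U_z^{\pm1}$, integrals over $z$, and averages over auxiliary independent Gaussians. If $x,x'\in\mathcal E$ are regular, then $p(x)$ is regular and*
$$\|p(x)-p(x')\|_{3/2}\lesssim\|x-x'\|_2,\qquad\|p(x)-p(x')\|_2\lesssim\|x-x'\|_2^{1/2}.$$

The proof is in Appendix A. For $x\in\mathcal E$ define the linear path, the cubic term and the first-order distortion by
$$\ell^x(z)=x+\sum_{k\le z}Z_k,\qquad B_z(w)=ia(z)U_z^{-1}(|U_zw|^2U_zw),\qquad R(x)=\int_0^NB_z(\ell^x(z))\,dz .$$

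Write $Z_k=\sqrt\rho\,\zeta_k$ and $S=\sum\zeta_k$, and let $D_k$ be the real derivative in $\zeta_k$. For fixed $x$ put
$$g=\rho^{-1/2}\bigl(R(x)-\mathbb ER(x)\bigr),\qquad\bar g(S)=\mathbb E[\Pi g\mid S].$$
The noise-free term cancels in $g$, so $g$ contains no negative power of $\rho$. For a real-linear operator $M$ defined on $\mathcal E$, let $\sigma(M)=\mathbb E_G\langle iM(iG),MG\rangle$. The two second-order quantities are
$$\mathcal L(x)=\mathbb E\|\Pi^\perp R(x)\|^2,\qquad
\mathcal H(x)=\mathbb E\Bigl[\|\Pi g\|^2+\sum_k\lambda_k\sigma(D_kg)-\|\bar g\|^2-\sigma(D\bar g)\Bigr].$$
Errors will be measured by
$$\mathrm{Err}(s)=\varepsilon^3+\varepsilon^{3/2}s+\varepsilon s^2 .$$

The next two statements are proved in Appendices B and C. In the first, the input itself need not be regular.

**Proposition 1.** *Suppose that $X'\in\mathcal E$ is a regular function of $X$ and that $w=\ell^{X'}+\varepsilon\,\mathrm{reg}+O_2(s)$. Then $\Delta h=\varepsilon^2\,\mathbb E\mathcal H(X')+O(\mathrm{Err}(s))$.*

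**Proposition 2.** *There is a regular input $X$ with*
$$\sup_t|X|\lesssim\varepsilon^{-1/4},\qquad0\le P-\|X\|_2^2\lesssim\varepsilon^4,\qquad\mathcal D(Y)\lesssim\varepsilon^4 .$$
*It can be coupled within $O_2(\varepsilon^4)$ to a field distributed as $\sqrt P\,G$.*

## V. The Capacity of the Link

Let $\nu_1,\nu_2,\nu_3$ be independent and uniform on the band. They generate the frequency $\nu=\nu_1+\nu_2-\nu_3$, with the phase mismatch
$$\Omega=\nu_1^2+\nu_2^2-\nu_3^2-\nu^2=-2(\nu_1-\nu_3)(\nu_2-\nu_3).$$
Write "in" for the event that $\nu$ lies in the band, and "out" for its complement. Put
$$K_k=\int_{k-1}^ka(z)e^{ib(z)\Omega}dz,\qquad Q^{\rm in}_{kl}=\mathbb E[1_{\rm in}\operatorname{Re}K_k\bar K_l],\qquad Q^{\rm out}_{kl}=\mathbb E[1_{\rm out}\operatorname{Re}K_k\bar K_l].$$
Let $\theta_k=\sum_{l<k}\lambda_l$ be the fraction of the noise present in span $k$, and let $m_{kl}=\min(\theta_k,\theta_l)$. Define $\Gamma=\Gamma_1+\Gamma_2$ by
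$$\Gamma_1=2P\sum_{k,l=1}^N(1-m_{kl})(P+\rho m_{kl})^2\,Q^{\rm out}_{kl},\tag{5}$$
$$\Gamma_2=\sum_{k,l=1}^N\bigl[4P^2(m_{kl}-\theta_k\theta_l)+2P\rho\,(m_{kl}^2-\theta_k^2\theta_l^2)\bigr]Q^{\rm in}_{kl}.\tag{6}$$
These sums enter through the following statement, proved in Appendix D.

**Proposition 3.** *Let $X'\in\mathcal E$ be regular and independent of the noise. If $G_*$ is any field with law $\mu$ on the same probability space, then*
$$\mathbb E[\mathcal L(X')+\mathcal H(X')]=\Gamma+O(\|X'+Z-G_*\|_2).$$

We can now state the main result.

**Theorem 1.** *Fix a link with a saturating law. There are $\varepsilon_0>0$ and $c_0<\infty$ such that, for all $n\ge1$ and all $P_0,P_N,\gamma>0$ with $\varepsilon\le\varepsilon_0$,*
$$\Bigl|\frac{C_T}W-\log\Bigl(1+\frac{P_0}{P_N}\Bigr)+\varepsilon^2(\Gamma_1+\Gamma_2)\Bigr|\le c_0\,\varepsilon^3 .\tag{7}$$
*The upper and lower limits of $C_T$ as $T\to\infty$ both satisfy (7), with the $\nu_j$ uniform on $[-\frac12,\frac12]$.*

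*Proof.* Take any admissible input. We construct a regular substitute for it by working backwards from the output.

By Talagrand's inequality there is a field $G_*$ with law $\mu$ and $\|Y-G_*\|_2^2\le\mathcal D(Y)$. The field $\hat X=G_*-Z$ is regular. Put $\hat R=R(\hat X)$ and
$$s^2=\mathcal D(Y)+\|\Pi^\perp w(N)-\varepsilon\Pi^\perp\hat R\|_2^2+\varepsilon^4 .$$
The path $\ell^{\hat X}+\varepsilon\bigl(\int_0^zB(\ell^{\hat X})-\Pi\hat R\bigr)$ solves (3) up to a residual $O_2(\varepsilon^2)$. It ends at $G_*+\varepsilon\Pi^\perp\hat R=w(N)+O_2(s)$. The stability estimate (A2), applied backwards, gives
$$w=\ell^{\hat X}+\varepsilon\,\mathrm{reg}+O_2(s).\tag{8}$$

Now let $X'=\mathbb E[\hat X\mid X]$, which is regular. At $z=0$, (8) reads $X=\hat X+\varepsilon\,\mathrm{reg}+O_2(s)$. Conditioning on $X$ gives the same relation with $X'$ in place of $\hat X$. Subtracting the two,
$$X'+Z-G_*=X'-\hat X=\varepsilon\,\mathrm{reg}+O_2(s).\tag{9}$$
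By (8) and (9), Proposition 1 applies to $X'$.

Next we treat the leaked power. Let $F^0_z(u)=i\varepsilon a|u|^2u$. Then
$$\Pi^\perp w(N)-\varepsilon\Pi^\perp\hat R=\Pi^\perp\int_0^NU_z^{-1}\bigl[F_z(U_zw)-F_z^0(U_z\ell^{\hat X})\bigr]dz .$$
By (8), $U_zw=\tilde u+v$, where $\tilde u=U_z\ell^{\hat X}+\varepsilon\,\mathrm{reg}$ and $v=O_2(s)$. The pointwise bounds (A1) give $F_z(\tilde u)-F_z^0(U_z\ell^{\hat X})=O_2(\varepsilon^2)$ and
$$|F_z(\tilde u+v)-F_z(\tilde u)|\lesssim|v|\bigl(\varepsilon|\tilde u|^2+\min(1,\sqrt\varepsilon|v|)\bigr).$$
Since $\min(1,\sqrt\varepsilon|v|)^4\le\varepsilon|v|^2$, the right side has $L^{4/3}$ norm $O(\varepsilon s+\varepsilon^{1/4}s^{3/2})$. Pairing with the regular field $U_z\Pi^\perp\hat R$ gives
$$\bigl|\mathbb E\langle\Pi^\perp w(N)-\varepsilon\Pi^\perp\hat R,\ \varepsilon\Pi^\perp\hat R\rangle\bigr|\lesssim\varepsilon^3+\varepsilon^2s+\varepsilon^{5/4}s^{3/2}\lesssim\mathrm{Err}(s).$$
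Also $\|\Pi^\perp\hat R\|_2^2=\mathbb E\mathcal L(X')+O(\varepsilon+s)$, by (9) and Lemma 2(c).

Expand the square $\|\Pi^\perp w(N)\|_2^2$ in (4) around $\varepsilon\Pi^\perp\hat R$, and use Propositions 1 and 3. We find that **every** admissible input satisfies
$$\log\frac1\rho-\frac{I(X;Y)}n=\varepsilon^2\Gamma+(P-\|X\|_2^2)+s^2+O(\varepsilon^3+\varepsilon^{3/2}s+\varepsilon s^2).\tag{10}$$
For small $\varepsilon$, the term $s^2$ absorbs the errors containing $s$ at a cost $O(\varepsilon^3)$. This proves the converse in the stronger form
$$\frac{I(X;Y)}n\le\log\frac1\rho-\varepsilon^2\Gamma-(P-\|X\|_2^2)+O(\varepsilon^3).\tag{11}$$

For achievability take the input of Proposition 2. It is regular, so (A2), applied forwards, gives $w(N)=X+Z+\varepsilon R(X)+O_2(\varepsilon^2)$. Since $\|Y-G_*\|_2\lesssim\varepsilon^2$, we have $\|X-\hat X\|_2\lesssim\varepsilon$. Lemma 2(c) then gives $\|R(X)-\hat R\|_2\lesssim\varepsilon^{1/2}$. Hence $s\lesssim\varepsilon^{3/2}$, and (10) yields (7).

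The last assertion holds because the $Q_{kl}$ are convergent Riemann sums. ∎

The coefficient $\Gamma$ does not depend on how the law saturates. It also governs the cubic law.

**Theorem 2.** *Fix a link with the cubic law. There are positive constants $c,c_0,c_1,\varepsilon_0$ such that (7) holds at every SNR, for $\varepsilon\le\varepsilon_0$, in each of the following cases:*

*(i) $n\le c/\varepsilon$, with the average power constraint alone;*

*(ii) $n\le e^{c/\varepsilon}$, with the additional constraint $\varepsilon\sup_t|X|^2\le c_1$.*

*Proof.* Let $Y^{\rm c}$ be the output for the cubic law, and $Y$ the output for a fixed saturating law. Suppose that $\varepsilon\sup|X|^2$ and all $\varepsilon\sup|Z_k|^2$ are at most $c_1$. For small $c_1$, Lemma 2 makes the cubic integral equation a contraction in $\sup_z[\cdot]_\infty$, and its solution satisfies $\varepsilon|U_zw|^2\le x_0$. Then $Y^{\rm c}=Y$.

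By the sampling bound (C1), the condition on the noise fails with probability $O(ne^{-c_2/(\varepsilon\rho)})$ for some $c_2>0$. Both outputs have norm at most $\|X\|+\sum\|Z_k\|$. In case (ii), with $c\le c_2/2$, Hölder's inequality therefore gives
$$\|Y^{\rm c}-Y\|_2\lesssim\varepsilon^{-1/2}e^{-c_2/(8\varepsilon\rho)}\lesssim\sqrt\rho\,\varepsilon^4 .$$
Apply Lemma 1 with the noise $Z_N$, both unconditionally and given $X$. The two mutual informations differ by $O(n\varepsilon^4)$. The input of Proposition 2 obeys the peak limit for small $\varepsilon$. This proves (ii), including (11), and also the achievability part of (i).

For the converse in (i), put $L=c_1/(n\varepsilon)\ge c_1/c$. Let $p$ be the probability that $\|X\|^2>L$. We may assume $p>0$. Let $P_b$ be the mean power on this event and $P_g$ the mean power on its complement. When $L\ge2$,
$$(1-p)(P-P_g)\ge p(P_b-P)\ge pP_b/2 .$$
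On the complement the peak limit holds, because $\sup|X|^2\le n\|X\|^2$, so (11) applies. On the event itself, the last amplifier limits the information to $n\log\frac{P_b+1}{\rho\lambda_N}$. Revealing the event adds at most $p\log(e/p)$. Hence
$$\frac{I(X;Y^{\rm c})}n\le\log\frac1\rho-\varepsilon^2\Gamma+O(\varepsilon^3)-p\Bigl[\frac{P_b}2-\log\frac{P_b+1}{\lambda_N}-O(1)\Bigr]+\frac pn\log\frac ep .$$
For small $c$ the bracket is at least $L/4$. Finally,
$$p\log(e/p)-pnL/4\le e^{-nL/4}=e^{-c_1/(4\varepsilon)}\lesssim\varepsilon^3 .\qquad∎$$

## VI. The Discussion and the Conclusions

The term $\Gamma_1$ comes from scattering out of the band. This process removes signal, but it also removes noise that entered earlier, which produces the factor $1-m_{kl}$. The term $\Gamma_2$ comes from mixing inside the band. The part of this mixing that is determined by the total noise does not change the entropy, which explains the subtractions in (6).

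**Comparison with earlier formulas.** Take identical amplifiers and identical spans whose dispersion is zero or is compensated after each span. Then all $K_k$ coincide, and as $\rho\to0$,
$$\Gamma\to\frac{(N+1)(4N-1)}3\,Q^{\rm out}+\frac{N^2-1}3\,Q^{\rm in}.$$
For $T\to\infty$ the event "in" has probability $2/3$. At zero dispersion the loss of capacity, in units of $W(\gamma P_0/\alpha)^2(1-e^{-\alpha d})^2$, is therefore
$$\frac{(N+1)(2N-1)}3 .$$
The expressions in the arXiv version of [2] give $N^2/6+4(N^2-1)/3$ instead. The two values differ for every $N$.

As a check, take $n=1$, $a=1$, identical amplifiers and large $N$. The second-order loss per sample becomes $(\gamma Nd)^2(P_0^2/3+P_0P_N/9)$. Both terms agree with Eq. (67) of [5].

The order of the remainder cannot be improved, as Appendix D shows.

**Corollary 1.** *Take a saturating law, $N=1$, $a=1$ and $b(z)=\beta z$, with $\beta>0$ small and fixed. There is $c>0$ such that, for $P_0\ge P_N$, all large $T$ and all small $\varepsilon$,*
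$$C_T/W\ge\log(1+P_0/P_N)-\varepsilon^2\Gamma+c\,\varepsilon^3 .$$

Nor is the correction always a loss.

**Corollary 2.** *For every saturating law there is a two-span link, with unequal spans and amplifiers, and a constant $c>0$, such that for $P_0\ge P_N$, all large $T$ and all small $\varepsilon$,*
$$C_T/W\ge\log(1+P_0/P_N)+c\,\varepsilon^2 .$$

*Proof.* Work in the limit $T\to\infty$ and put $\Phi(b)=\mathbb E[1_{\rm out}\cos b\Omega]$. Fix $x=\nu_1-\nu_3$ and $y=\nu_2-\nu_3$. Since $\nu=\nu_1+y=\nu_2+x$, the event "out" confines $\nu_3$ to a set of length at most $\min(|x|,|y|)$. Integration over $x$ and $y$ gives $\mathbb P({\rm out},\,|\Omega|\le r)\lesssim r^{3/2}$. Consequently
$$\int\Phi(b)e^{-\delta b^2}db=\sqrt{\pi/\delta}\;\mathbb E\bigl[1_{\rm out}e^{-\Omega^2/(4\delta)}\bigr]\lesssim\delta^{1/4}.$$
Let $\delta\to0$. Since $\Phi$ is continuous and $\Phi(0)=1/3$, there is a $b_*$ with $\Phi(b_*)<0$.

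Take $(a,b)=(-3\Phi(b_*),0)$ on the first span and $(a,b)=(1,b_*)$ on the second. Then (5) and (6) give $\Gamma=-6P^3\Phi(b_*)^2+O(\lambda_2)$. Fix a small $\lambda_2$ and apply Theorem 1, noting that $P\ge1/2$. ∎

In this link the first span moves part of the signal outside the band, where no noise is added. The second span returns it and expels some of the noise. There is no conflict with [6], where every propagating mode receives noise. Gains over (1) were known for links with regenerating elements [13].

In summary, (5)–(7) give the leading nonlinear correction to the capacity at every SNR, with an error of optimal order. The constants depend on the link, in particular on $N$, and we have not evaluated them. We do not treat noise wider than the signal band, or the cubic law with $T\to\infty$ at fixed $\varepsilon$.

## Appendix A. Perturbative Estimates for the Propagation Equation

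*Proof of Lemma 2.* Each $\psi_m$ is a convolution whose kernel has an $L^1(\mathbb R)$ norm independent of $m$. Only three of them can act nontrivially on $\mathcal E$. This gives (a).

The product $\psi_{m_1}u\cdot\psi_{m_2}v$ meets a bounded number of frequency blocks, so Hölder's inequality gives the product bound. Next write
$$b\nu^2=b(\nu-m)^2+2bm(\nu-m)+bm^2 .$$
On block $m$, the operator $U_z$ is thus a phase, a translation, and a convolution whose kernel has bounded $L^1$ norm. The operator $\Pi$ commutes with $\psi_m$. By M. Riesz's theorem it is bounded on $L^q$ for $1<q<\infty$, uniformly in $n$. The other claims of (b) are immediate.

For (c), telescoping and (b) give $[p(x)-p(x')]_q\lesssim\|x-x'\|_{q'}$ whenever $1<q<q'<\infty$. Take $(q,q')=(3/2,2)$ and $(2,8/3)$, and use $\|\cdot\|_{8/3}\le\|\cdot\|_2^{1/2}\|\cdot\|_4^{1/2}$. ∎

The maps $F_z$ and $F_z^0$ agree when $\varepsilon|u|^2\le x_0$. Hence, pointwise and for every fixed $j\ge1$,
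$$\begin{gathered}|DF_z|\lesssim\min(1,\varepsilon|u|^2),\qquad|D^2F_z|\lesssim\sqrt\varepsilon,\\ |F_z-F_z^0|\lesssim\varepsilon^j|u|^{2j+1},\qquad|DF_z-DF_z^0|\lesssim\varepsilon^2|u|^4 .\end{gathered}\tag{A1}$$

In particular $F_z$ is Lipschitz. Suppose that $\tilde w$ has the same jumps as $w$ and solves the differential equation in (3) up to a residual $r(z)$. Gronwall's inequality gives, for all $z$ and $z_0$,
$$\|w(z)-\tilde w(z)\|\lesssim\|w(z_0)-\tilde w(z_0)\|+\int_0^N\|r\| .\tag{A2}$$
If $x$ and $x_1$ are regular, then (A1) and Lemma 2 show that $\ell^x+\varepsilon(\int_0^zB(\ell^x)+x_1)$ has residual $O_2(\varepsilon^2)$.

For $0\le k\le N$, let $M_k$ be the derivative of $w(N)$ with respect to $w(k)$.

**Lemma 3.** *Let $w=\ell^x+\varepsilon\,\mathrm{reg}+O_2(s)$ with $x$ regular, and put $J_k=\int_k^NDB_z(\ell^x)\,dz$. Then*
$$\|(M_k-1-\varepsilon J_k)G\|_2\lesssim\varepsilon^2+\sqrt\varepsilon\,s .$$

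*Proof.* Put $V=DF_z(U_zw)$ and $V^0=DF_z^0(U_z\ell^x)$. Write $U_zw=\tilde u+v$, with $\tilde u=U_z\ell^x+\varepsilon\,\mathrm{reg}$ and $v=O_2(s)$. By (A1), $|V-DF_z(\tilde u)|\lesssim\min(1,\sqrt\varepsilon|v|)$, and so
$$\|V-V^0\|_2\lesssim\varepsilon^2+\sqrt\varepsilon\,s,\qquad\|V\|_4\lesssim\varepsilon+\varepsilon^{1/4}s^{1/2}.$$
The linearized equation is $y'=U_z^{-1}VU_zy$, with $V$ bounded. Substitute $G+\varepsilon y_1$, where $y_1=\int_k^zDB(\ell^x)G$ is regular. The residual is
$$U_z^{-1}\bigl[(V^0-V)U_zG-\varepsilon VU_zy_1\bigr].$$
Since $G$ is independent of $V$ and $V^0$, its norm is
$$\lesssim\|V-V^0\|_2+\varepsilon\|V\|_4\lesssim\varepsilon^2+\sqrt\varepsilon\,s .$$
Gronwall's inequality completes the proof. ∎

Define the *projected link* by placing $\Pi$ in front of the right side of the differential equation in (3). The same estimates hold for it, with the same proofs and with $\Pi B$ in place of $B$.

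Finally, $F_z$ and $B_z$ are $i$ times gradients. Their derivatives therefore have the form $M=iH$ with $H$ symmetric for $\langle\cdot,\cdot\rangle$. Such an operator satisfies $M^T=iMi$, and its compression to $\mathcal E$ has zero trace. Differentiation in $z$ shows that the linearized flow conserves $\langle iy,\tilde y\rangle$. Apply this to the initial values $iG$ and $G$, and average, using that $iG$ also has law $\mu$. The result is
$$2\,\mathbb E_G\langle(M_k-1)G,G\rangle=\sigma(M_k-1).\tag{A3}$$

## Appendix B. The Conditional Entropy

We prove Proposition 1. Entropies and conditional laws are taken given $X$, and all estimates are then averaged over $X$. The fields $g$ and $\bar g$ are evaluated at $x=X'$. Put
$$f=\rho^{-1/2}\bigl(w(N)-\mathbb E[w(N)\mid X]\bigr)-S .$$
Both $f$ and $g$ are centered functions of $\zeta_1,\dots,\zeta_{N-1}$. By (2),
$$\Delta h=2\,\mathbb E\langle S,f\rangle+\|\Pi f\|_2^2-\mathcal D(S+\Pi f).\tag{B1}$$

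*Step 1: the variance.* We have $D_kf=M_k-1$ and $D_kg=J_k$. Put $\delta=\varepsilon^2+\sqrt\varepsilon\,s$, so that $(\varepsilon+\delta)\delta\lesssim\mathrm{Err}(s)$. The Gaussian Poincaré inequality and Lemma 3 give
$$\|f-\varepsilon g\|_2^2\le\sum_k\lambda_k\|D_k(f-\varepsilon g)G\|_2^2\lesssim\delta^2 .$$
Gaussian integration by parts and (A3) give $2\,\mathbb E\langle S,f\rangle=\sum_k\lambda_k\mathbb E\sigma(D_kf)$. The first two terms of (B1) thus equal
$$\varepsilon^2\,\mathbb E\Bigl[\sum_k\lambda_k\sigma(D_kg)+\|\Pi g\|^2\Bigr]+O(\mathrm{Err}(s)).\tag{B2}$$

*Step 2: reduction to a polynomial.* Let $A$ be a linear combination of $\Pi f$ and $\Pi g$, and let $\tilde Y=S+A$. For a test function $\Psi$, integration by parts in $\zeta_k$ and in $\zeta_N$ gives
$$\frac{\mathbb E[\Psi(\tilde Y)\zeta_k]}{\lambda_k}=\frac{\mathbb E[(1+D_kA)^T\nabla\Psi(\tilde Y)]}{2n}=\frac{\mathbb E[\Psi(\tilde Y)(1+D_kA)^T\zeta_N]}{\lambda_N}.$$
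Multiply by $\lambda_k$ and sum over $k$. The field $\varrho=\tilde Y-\mathbb E[\zeta_N\mid\tilde Y]/\lambda_N$ of Lemma 1 then takes the form
$$\varrho=\mathbb E\Bigl[A+\sum_k\frac{\lambda_k}{\lambda_N}(D_kA)^T\zeta_N\Bigm|\tilde Y\Bigr].\tag{B3}$$
An operator and its transpose have the same Hilbert–Schmidt norm, and $\zeta_N$ is independent of $D_kA$. Hence
$$\|\varrho\|_2\lesssim\|A\|_2+\sum_k\|(D_kA)G\|_2 .$$
On the segment from $A=\varepsilon\Pi g$ to $A=\Pi f$ this is $O(\varepsilon+\delta)$. Lemma 1 yields
$$\mathcal D(S+\Pi f)=\mathcal D(S+\varepsilon\Pi g)+O(\mathrm{Err}(s)).\tag{B4}$$

*Step 3: the polynomial case.* Let $Y_\tau=S+\tau\Pi g$ for $0\le\tau\le\varepsilon$. By (B3), the identity $J_k^T=iJ_ki$ and Lemma 2, we have $\varrho_\tau=\tau\,\mathrm{reg}$.

Given $Y_0=y$, the vector $\zeta=(\zeta_k)_{k<N}$ is distributed as $(\lambda_ky+\chi_k)_{k<N}$. Here $\chi$ is a centered Gaussian vector whose law does not depend on $y$. The joint law of $(\zeta,Y_\tau)$ has relative entropy $n\tau^2\|\Pi g\|_2^2/\lambda_N$ with respect to that of $(\zeta,Y_0)$, because only the mean of the last noise is shifted.

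Apply the chain rule, conditioning on the output, and then Talagrand's inequality. This produces a copy of $\chi$, independent of $(X,Y_\tau)$, for which $\zeta_k'=\lambda_kY_\tau+\chi_k$ satisfies $\|\zeta_k-\zeta'_k\|_2\lesssim\tau$. All these fields are regular. Lemma 2(c), applied one argument at a time, gives $\|\Pi g(\zeta)-\Pi g(\zeta')\|_{3/2}\lesssim\tau$. Also $\|\varrho_\tau\|_3\lesssim\tau$. Averaging over $\chi$, we obtain
$$\mathbb E\langle\varrho_\tau,\Pi g\rangle=\mathbb E\langle\varrho_\tau,\bar g(Y_\tau)\rangle+O(\tau^2).$$

The derivative $D\bar g$ is an average of the operators $\sum_k\lambda_k\Pi J_k$ on $\mathcal E$. Thus $\operatorname{div}\bar g=0$ and $\operatorname{tr}\bigl((D\bar g)^2\bigr)=2n\,\sigma(D\bar g)$. Integrating by parts and then expanding the polynomial in $\tau$,
$$\begin{aligned}\mathbb E\langle\varrho_\tau,\bar g(Y_\tau)\rangle&=\mathbb E\langle Y_\tau,\bar g(Y_\tau)\rangle\\&=\tau\,\mathbb E\bigl[\|\bar g(S)\|^2+\langle S,D\bar g(S)\,\bar g(S)\rangle\bigr]+O(\tau^2)\\&=\tau\,\mathbb E\bigl[\|\bar g\|^2+\sigma(D\bar g)\bigr]+O(\tau^2).\end{aligned}$$
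In the second line the constant term vanishes because $\varrho_0=0$, and the linear term has been conditioned on $S$. The third line is Gaussian integration by parts. By Lemma 1,
$$\mathcal D(S+\varepsilon\Pi g)=\varepsilon^2\,\mathbb E[\|\bar g\|^2+\sigma(D\bar g)]+O(\varepsilon^3).$$
Together with (B1), (B2) and (B4), this proves Proposition 1. ∎

## Appendix C. The Input Distribution

We prove Proposition 2. Interpolation from twofold oversampling with a Schwartz kernel gives
$$\sup_t|u(t)|\lesssim\max_{t\in\mathbb Z/2}|u(t)|\qquad(u\in\mathcal E).\tag{C1}$$
Let $\mathcal K\subset\mathcal E$ be the set on which the real and imaginary parts of these $2n$ samples are at most $\varepsilon^{-1/4}$ in absolute value. Let $\xi_0$ have the law $\mu$ conditioned on $\mathcal K$, and put $X=\sqrt P\,\xi_0$. The peak bound follows from (C1).

The Khatri–Šidák inequality [12] states that $\mu(\mathcal K'\cap\mathcal S)\ge\mu(\mathcal K')\mu(\mathcal S)$ for every symmetric convex set $\mathcal K'$ and every symmetric slab $\mathcal S$. So the tails of each real linear functional of $\xi_0$ are no larger than under $\mu$. Hence $X$ is regular and $\|X\|_2^2\le P$.

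The same inequality gives $\mu(\mathcal K)\ge(1-e^{-1/\sqrt\varepsilon})^{4n}$, so $\mathcal D(\xi_0)\lesssim\varepsilon^8$. Talagrand's inequality supplies the required coupling, and with it the lower bound on the power. It remains to bound $\mathcal D(Y)$.

*Step 1: lowering the saturation level.* Let $Y^\flat$ be the output for the law $\varphi^\flat(x)=\kappa\varphi(x/\kappa)$, where the constant $\kappa\in(0,1)$ is chosen in Step 2. The nonlinearity of this link has Lipschitz constant $O(\kappa)$.

By Lemma 2 and the contraction principle, the noiseless cubic equation has a solution $w_0$ with $w_0(0)=X$ and $[w_0]_\infty\lesssim\varepsilon^{-1/4}$. Define
$$y_0=\sum_{k\le z}Z_k,\qquad y_{j+1}=y_0+\varepsilon\int_0^z\bigl(B(w_0+y_j)-B(w_0)\bigr).$$
Each iteration gains a factor $\varepsilon\cdot\varepsilon^{-1/2}$. By induction, for every fixed $j$ and finite $q$,
$$[y_j]_q\lesssim\sqrt\rho,\qquad[y_{j+1}'-y_j']_q\lesssim\sqrt\rho\,\varepsilon^{(j+1)/2}.$$
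So $w_0+y_7$ solves the noisy cubic equation with residual $O_2(\sqrt\rho\,\varepsilon^4)$.

Either saturating law differs from the cubic one only where $\varepsilon|U_z(w_0+y_7)|^2>\kappa x_0$. For small $\varepsilon$ we have $|U_zw_0|\le|U_zy_7|$ at such points. By (A1) the additional residual is $O(\varepsilon^4|U_zy_7|^9)$, which is again $O_2(\sqrt\rho\,\varepsilon^4)$.

Applying (A2) to both laws gives $\|Y-Y^\flat\|_2\lesssim\sqrt\rho\,\varepsilon^4$. Lemma 1 with the noise $Z_N$, together with (2), gives
$$\mathcal D(Y)=\mathcal D(Y^\flat)+O(\varepsilon^4).$$

*Step 2: comparison with the projected link.* Let $Y^\sharp$ be the output of the projected link with the law $\varphi^\flat$. Its span flows are Hamiltonian flows on $\mathcal E$ that conserve the norm, so they preserve every centered isotropic Gaussian law.

Write $Z_k=\sqrt{\rho\lambda_k}\,\xi_k$ and $\xi=(\xi_0,\dots,\xi_N)$. Let $p_k=P+\rho\theta_k$, so that $p_{N+1}=1$. Define a map $\Theta$ of $\mathcal E^{N+1}$ by performing two operations for each $k=1,\dots,N$ in turn:

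- Apply the flow of span $k$ to $\sqrt{p_k}$ times the leading coordinate, and divide by $\sqrt{p_k}$. Call the result $x$.
- Rotate the pair $(x,\xi_k)$ so that the leading coordinate becomes $(\sqrt{p_k}\,x+\sqrt{\rho\lambda_k}\,\xi_k)/\sqrt{p_{k+1}}$.

The map $\Theta$ preserves $\mu^{\otimes(N+1)}$, and its inverse has Lipschitz constant $e^{O(\kappa)}$. The leading coordinate of $\eta=\Theta(\xi)$ is $Y^\sharp$.

Regard $\Delta=(Y^\flat-Y^\sharp,0,\dots,0)$ as a function of $\eta$. Both linearized flows are within $O(\kappa)$ of the identity, so we can fix $\kappa$ such that $\Delta$ has Lipschitz constant at most $1/2$.

The two outputs have the same expansion to first order in $\varepsilon$, and so do their derivatives. Apply (A2), and Lemma 3 with $x=X$ and $s=\varepsilon^2$, to both links. Since $\|M\|_{\rm HS}^2=2n\,\mathbb E_G\|MG\|^2$, we obtain
$$\mathbb E\|\Delta\|^2+n^{-1}\mathbb E\|D\Delta\|_{\rm HS}^2\lesssim\varepsilon^4 .$$

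Both maps $\eta\mapsto\eta\pm\Delta(\eta)$ are diffeomorphisms. With relative entropies taken with respect to $\mu^{\otimes(N+1)}$, the change of variables formula gives
$$\mathrm{KL}(\eta+\Delta)+\mathrm{KL}(\eta-\Delta)=2\,\mathrm{KL}(\eta)+2n\,\mathbb E\|\Delta\|^2-\mathbb E\log\det\bigl(1-(D\Delta)^2\bigr).$$
The power series of the logarithm bounds the last term by $2\,\mathbb E\|D\Delta\|_{\rm HS}^2$. Moreover $\mathrm{KL}(\eta)=n\mathcal D(\xi_0)$ and $\mathrm{KL}(\eta-\Delta)\ge0$. Therefore $\mathrm{KL}(\eta+\Delta)\lesssim n\varepsilon^4$. The leading coordinate of $\eta+\Delta$ is $Y^\flat$, so $\mathcal D(Y^\flat)\lesssim\varepsilon^4$. ∎

## Appendix D. The Gaussian Averages

*Proof of Proposition 3.* The field $X'$ may be far from Gaussian even when $X'+Z$ is close to Gaussian. We deal with this by extrapolation.

The function $\mathcal Q=\mathcal L+\mathcal H$ is a polynomial of degree at most six. It is a sum of averaged inner products of polynomials of the kind in Lemma 2(c). Hence $|\mathbb E\mathcal Q(x)-\mathbb E\mathcal Q(x')|\lesssim\|x-x'\|_2$ for regular $x,x'\in\mathcal E$. Put
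$$r(\tau)=\mathbb E\,\mathcal Q(X'+\sqrt{\tau\rho}\,G)-\mathbb E\,\mathcal Q(\sqrt{P+\tau\rho}\,G).$$
This is a polynomial in $\tau$ of degree at most three. For $\tau\ge1$, the two arguments can be realized by adding $\sqrt{(\tau-1)\rho}\,G$ to $X'+Z$ and to $G_*$. So $|r(\tau)|\lesssim\|X'+Z-G_*\|_2$ for $\tau=1,2,3,4$. The same bound follows for
$$r(0)=4r(1)-6r(2)+4r(3)-r(4).$$

It remains to average $\mathcal Q(x)$ over a Gaussian $x$ of power $P$. In span $k$ the linear field is $\ell_k=x+\sqrt\rho\,\eta_k$, where $\eta_k=\sum_{l<k}\zeta_l$. The covariance of $\eta_k$ and $\eta_l$ is $m_{kl}$ times that of $\mu$. In Fourier coefficients,
$$R_\nu=i\sum_k\ \sum_{\nu_1+\nu_2-\nu_3=\nu}K_k\,\ell_{k,\nu_1}\ell_{k,\nu_2}\overline{\ell_{k,\nu_3}} .$$
A contraction within one such triple forces $\nu$ into the band. Wick's theorem therefore gives
$$\mathbb E\mathcal L=2\sum_{k,l}(P+\rho m_{kl})^3Q^{\rm out}_{kl}.\tag{D1}$$

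Split $g$ into Wick polynomials $g_{jj'}$ of degree $j$ in the noise and $j'$ in its conjugate. They are mutually orthogonal. If $M=M'+M''$, with $M'$ complex-linear and $M''$ antilinear, then $\sigma(M)=\mathbb E_G(\|M''G\|^2-\|M'G\|^2)$. It follows that
$$\sum_k\lambda_k\mathbb E\sigma(D_kg)=\sum_{j,j'}(j'-j)\|g_{jj'}\|_2^2,$$
and likewise for $\bar g$. Hence
$$\mathbb E\mathcal H=\sum_{j,j'}(j'-j)\|\Pi^\perp g_{jj'}\|_2^2+\sum_{j,j'}(j'-j+1)\bigl(\|\Pi g_{jj'}\|_2^2-\|\bar g_{jj'}\|_2^2\bigr).$$

Each squared norm needed here is a sum over $k,l$ of $Q^{\rm out}_{kl}$ or $Q^{\rm in}_{kl}$ times the factor in the table, where $m=m_{kl}$. Conditioning on $S$ replaces $\eta_k$ by $\theta_kS$ inside Wick products. For $\bar g$ one therefore replaces $m$ by $\theta_k\theta_l$.

| $(j,j')$ | term | factor | weight out | weight in |
|---|---|---|---|---|
| $(1,0)$ | $2x\eta\bar x$ | $4P^2m$ | $-1$ | $0$ |
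| $(0,1)$ | $xx\bar\eta$ | $2P^2m$ | $1$ | $2$ |
| $(2,0)$ | $\sqrt\rho\,\eta\eta\bar x$ | $2P\rho m^2$ | $-2$ | $-1$ |
| $(1,1)$ | $2\sqrt\rho\,x\,{:}\eta\bar\eta{:}$ | $4P\rho m^2$ | $0$ | $1$ |
| $(2,1)$ | $\rho\,{:}\eta\eta\bar\eta{:}$ | $2\rho^2m^3$ | $-1$ | $0$ |

Inside the band the first row has further contractions, but its weight there is zero. The in-band entries sum to (6). The out-of-band entries sum to $-2m(P+\rho m)^2$. Adding (D1) and using $P+\rho m-m=P(1-m)$ gives (5). ∎

*Proof of Corollary 1.* For $N=1$ we have $\Delta h=0$. Use the input of Proposition 2. By (A1) and (A2),
$$w(1-)=X+\varepsilon w_1(1)+\varepsilon^2w_2+O_2(\varepsilon^3),$$
where $w_1(z)=\int_0^zB(X)$ and $w_2=\int_0^1DB_z(X)w_1(z)\,dz$. By Lemma 2(c) we may replace $X$ by a Gaussian of power $P$ in the resulting averages. Then (4) gives
$$\log\frac1\rho-\frac{I(X;Y)}n=\varepsilon^2\Gamma+\varepsilon^3\Gamma_3+O(\varepsilon^4),\qquad\Gamma_3=2\,\mathbb E\langle\Pi^\perp w_1(1),w_2\rangle .$$

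We compute the limit of $\Gamma_3$ as $n\to\infty$, up to $O(\beta^2)$. The Fourier kernel of $w_1(1)$ is $i-\beta\Omega/2$. The field $w_2$ has two quintic terms, in which $w_1$ enters unconjugated and conjugated. Let $\Omega'$ be the mismatch of the inner triple and $\Omega$ the total mismatch. The two kernels are
$$-1-\frac{i\beta(2\Omega-\Omega')}3\qquad\text{and}\qquad\frac12+\frac{i\beta(2\Omega+\Omega')}6 .$$

Since $\Pi^\perp w_1$ is a Wick polynomial of degree three, exactly one pair in each quintic term must be contracted. There are six choices in each term. The contracted frequency has mean $0$ and mean square $1/12$. Put $\nu_\pm=\nu_1\pm\nu_2$. After averaging over that frequency and symmetrizing in $\nu_1,\nu_2$, the six values of $\Omega'$ sum to
$$\Omega+2\nu_+\nu_3-4\nu_3^2-2\nu_1\nu_2-\tfrac16\qquad\text{and}\qquad4\nu_+\nu_3-4(\nu_1^2+\nu_2^2),$$
respectively. Pairing with $w_1(1)$ gives
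$$\lim_{n\to\infty}\frac{\Gamma_3}{P^4}=-4\beta\,\mathbb E\Bigl[1_{\rm out}\Bigl(\bigl(\nu_3-\tfrac{\nu_+}2\bigr)^2+\frac{\nu_+^2}6+\frac{\nu_-^2}4+\frac1{18}\Bigr)\Bigr]+O(\beta^2).$$
This is negative for small $\beta>0$. Since $P\ge1/2$, the corollary follows. ∎
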